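# The Competitive Ratio of No-Substitution $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In no-substitution $k$-means clustering, a point can become a center only when it arrives, and centers are never dropped. Existing bounds on the number of centers depend on the aspect ratio of the data or on its worst possible ordering. We compare instead with the fewest centers that would, in hindsight, have kept an $\alpha$-approximation on the stream that actually arrived.

We determine the best possible competitive ratio. For a fixed $\alpha\ge 24$, an approximation factor $\beta$ above a constant, and $n\ge\mathrm{poly}(k)$ points, it is
$$k^{\Theta(1/\beta)}+\Theta(\log n/\log\beta).$$
Thus every constant-factor algorithm loses a power of $k$ on some stream, while an $O(\log k)$-approximation can be within a logarithmic factor of hindsight on every stream. The upper bound holds in any metric space and has no dependence on the aspect ratio. It is attained by a randomized algorithm with $O(k\log n)$ auxiliary memory, and also by a deterministic algorithm. The lower bound holds for randomized algorithms with unlimited memory on the real line.

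**Keywords:** $k$-means; no-substitution clustering; competitive analysis; instance optimality.

## 1. Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. In its no-substitution version (Hess and Sabato, 2020; Moshkovitz, 2019), the data is a stream of unknown length, and each point is permanently accepted or rejected as a center on arrival. More than $k$ centers are then needed to approximate the optimal cost. Since each center stands for an irreversible action, the main question is how few suffice.

Some streams force every point to be accepted, so a useful answer must depend on the input. Bhattacharjee and Moshkovitz (2020) and Bhattacharjee and Imola (2021) developed a parameter $\mathrm{Lower}_{\alpha,k}(X)$ such that *some ordering* of the set $X$ forces $\Omega(\mathrm{Lower}_{\alpha,k}(X))$ centers. The latter paper gives a low-memory 9-approximation with $O(k\log k\log^2 n\cdot\mathrm{Lower}_{9,k}(X))$ centers.

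This notion of optimality ignores the order in which the points came. For $k\ge2$, a rapidly growing geometric sequence has $\mathrm{Lower}_{9,k}=n$, yet $k+1$ centers suffice if it is streamed in decreasing order. Nor is the gap only in the analysis. Section 2 gives a stream that needs $O(k)$ centers in hindsight, on which the usual sampling rule accepts $\Omega(n)$ points.

We therefore ask whether one algorithm can take close to the minimum number of centers on *every stream*. The answer is a trade-off with the approximation factor, which we determine from both sides.

### 1.1. Summary of Our Results

Write $\mathcal L$ for the cost, $\mathcal L_k$ for the optimal $k$-means cost, $X_t$ for the first $t$ points of the stream $X$, and $S_t$ for the selected points among them. There are two natural benchmarks:

- $\mathrm{Opt}_{\alpha,k}(X)$ is the size of the smallest selection $S$ from the stream with $\mathcal L(X_t,S_t)\le\alpha\mathcal L_k(X_t)$ for all $t$.
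- $\mathrm{Cover}_{\alpha,k}(X)$ is the size of the smallest set $C$ in the ambient space with $\mathcal L(X_t,C)\le\alpha\mathcal L_k(X_t)$ for all $t$.

The first is the number of centers needed by an algorithm that knows the stream but not where it will stop. The second may also use points that have not arrived or never will, so $\mathrm{Cover}\le\mathrm{Opt}$. Our upper bound is against Cover and our lower bound is against Opt, so both apply to either benchmark.

**Theorem 1** *There is an absolute constant $c$ such that for all $\alpha\ge1$ and $\beta\ge c\alpha$, and every stream $X$ of $n$ points in a metric space, Algorithm 1 satisfies the following.*

1. *(Approximation Factor) For each $t$, with probability at least 0.95, $\mathcal L(X_t,S_t)\le\beta\mathcal L_k(X_t)$.*
2. *(Center Complexity) With probability at least 0.95,*
$$|S|\le O\!\left(k^{c\alpha/\beta}+\frac{\log n}{\log(\beta/\alpha)}\right)\mathrm{Cover}_{\alpha,k}(X).$$
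3. *(Auxiliary Memory) Besides $S$, it stores $O(k\log n)$ points and numbers.*

*A deterministic version, which stores the stream, satisfies 1 and 2 with certainty. Both versions run in polynomial time, and neither needs to know $n$.*

**Theorem 2** *There is an absolute constant $c'$ such that the following holds for $\beta\ge\alpha\ge24$ and $n\ge c'k^2\log(\alpha k)$. For every randomized $\beta$-approximation algorithm there is a stream $X$ of at most $n$ real numbers on which its center complexity is*
$$\Omega\!\left(k^{\alpha/(321\beta)}+\frac{\log n}{\log\beta}\right)\mathrm{Opt}_{\alpha,k}(X).$$

For fixed $\alpha\ge24$ and $\beta\ge c\alpha$, the two bounds agree up to constant factors and the constant in the exponent. In particular, the best approximation factor compatible with competitive ratio $O(\log n)$ is $\Theta(1+\log k/\log\log n)$, with or without randomization. We have not optimized the constants, which are large.

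Theorem 1 also competes with all randomized algorithms, and it improves the earlier bound in terms of Lower.

**Corollary 3** *For $0<\varepsilon\le1$ and $\alpha\ge1$ there is an $O(\alpha/\varepsilon)$-approximation algorithm with $O(k\log n)$ auxiliary memory whose center complexity on every stream $X$ is:*

1. *at most $O(k^\varepsilon+\log n)$ times that of any randomized $\alpha$-approximation algorithm on $X$, even one designed for $X$;*
2. *at most $O((k^\varepsilon+\log n)\log n)\cdot\mathrm{Lower}_{9,k}(X)$, if $X\subset\mathbb R^d$.*

| Algorithm | Approximation | Centers | Auxiliary memory |
|---|---|---|---|
| Bhattacharjee and Moshkovitz (2020) | $O(k^3)$ | $\tilde O(k^2)\,\mathrm{Lower}$ | $O(n)$ |
| Bhattacharjee and Imola (2021) | $9$ | $O(k\log k\log^2n)\,\mathrm{Lower}$ | $\tilde O(k)$ |
| This paper | $O(1/\varepsilon)$ | $O(k^\varepsilon+\log n)\,\mathrm{Cover}$ | $O(k\log n)$ |
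| This paper | $O(\log k)$ | $O(\log n/\log\log k)\,\mathrm{Cover}$ | $O(k\log n)$ |

*Table 1: Algorithms for arbitrary order and unbounded aspect ratio. In $\mathbb R^d$, $\mathrm{Cover}_{6,k}=O(\log n)\,\mathrm{Lower}_{9,k}$ for every ordering, and Cover can be far smaller.*

The algorithm guesses the number $m$ of centers that it is currently missing and samples at a rate proportional to $m$. The guess may be zero. Each wrong guess uses up part of the allowed cost, so only $O(\beta/\alpha)$ wrong guesses are affordable while $\mathcal L_k$ doubles. The guess must therefore grow in jumps of $k^{\Theta(\alpha/\beta)}$, and Theorem 2 shows that the resulting overshoot is unavoidable.

The difficulty is that $\mathcal L_k$ may double arbitrarily often while the benchmark keeps the same centers. We show that a wrong guess certifies more than $m$ benchmark centers that were first used *recently*. We also carry a modest guess from one doubling to the next. This makes the two terms of the ratio add rather than multiply.

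### 1.2. Related Work

**No-substitution setting.** Hess and Sabato (2020), Moshkovitz (2019) and Hess et al. (2021) study random orders. Liberty et al. (2016) and Bhaskara and Ruwanpathirana (2020) allow any order, with bounds that depend on the aspect ratio. The closest work is that of Bhattacharjee and Imola (2021). From it we borrow the division of time at polynomially large changes of scale, which also appears in Bhattacharjee et al. (2023). Its benchmark is order-oblivious in the sense of Afshani et al. (2009), whereas ours is instance optimality in the sense of Fagin et al. (2003).

**Online facility location.** Our random selection rule is that of Meyerson (2001). Separating selections that approach a reference center from those paid for by the reference cost is a standard argument (Meyerson, 2001; Fotakis, 2008), and our form of it is close to that of Cohen et al. (2026). Our deterministic rule is inspired by the density tests of Mettu and Plaxton (2003) and Fotakis (2008). The logarithmic term of Theorem 2 adapts Fotakis's hidden-path construction.

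**Competitive recourse.** Buchbinder et al. (2025) compare the number of center changes in dynamic clustering with the hindsight optimum. For $k$-median with $O(k)$ centers, they lose a constant factor in approximation and obtain ratio $O(\log|F|\log\Delta)$, where $F$ is the set of candidate locations and $\Delta$ is the aspect ratio. They may open any location at any time. The power of $k$ in Theorem 2 comes from being unable to return to a rejected point.

**Streaming with limited memory.** We estimate costs with the streaming method of Charikar et al. (2003) and Braverman et al. (2011). Appendix B proves the variant we need.

## 2. Preliminaries

Points lie in a metric space with distance $d$ and may repeat. Logarithms are to base 2. Define
$$\mathcal L(Y,C)=\sum_{y\in Y}d(y,C)^2,\qquad \mathcal L_m(Y\mid F)=\inf_{|T|\le m}\mathcal L(Y,F\cup T),\qquad \mathcal L_k(Y)=\mathcal L_k(Y\mid\emptyset).$$

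**Lemma 4** *Let $Y\subset\mathbb R^d$ have mean $\mu$.*

1. *$\mathcal L(Y,\{z\})=\mathcal L(Y,\{\mu\})+|Y|\,d(z,\mu)^2$ for every $z$.*
2. *If all pairwise distances in $Y$ are at least $\sigma$, then $\mathcal L_k(Y)\ge(|Y|-k)\sigma^2/2$.*

Part 1 is standard. Part 2 holds because a cluster of size $s$ costs $1/s$ times the sum of its squared pairwise distances, which is at least $(s-1)\sigma^2/2$.

We use the conventions of Bhattacharjee and Imola (2021). An algorithm is an *$\alpha$-approximation* if on every stream $\mathcal L(X,S)\le\alpha\mathcal L_k(X)$ with probability at least 0.95. Because the length is unknown, this applies to each prefix. Its *center complexity* on $X$ is the least $s$ with $\Pr[|S|\le s]\ge0.95$.

**Lower Bounds:** A randomized algorithm need not be good on all prefixes at once. Cover nevertheless bounds its center complexity from below.

**Proposition 5** *If an $\alpha$-approximation algorithm has center complexity $s$ on $X$, then $\mathrm{Cover}_{10\alpha,k}(X)\le2s$.*

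Let $\mathrm{diam}_l(Y)$ be the least $D$ such that $Y$ splits into $l$ sets of diameter at most $D$, with $\mathrm{diam}_0=\infty$. Then $\mathrm{Lower}_{\alpha,k}(X)$ is the greatest length of a sequence of points of $X$, in any order, such that for all $i\ge2$,
$$d(y_i,\{y_1,\dots,y_{i-1}\})>\sqrt{i\alpha}\ \mathrm{diam}_{k-1}(\{y_1,\dots,y_{i-1}\}).$$

**Proposition 6** *For every stream of $n\ge2$ points in $\mathbb R^d$, $\mathrm{Cover}_{6,k}(X)=O(\log n)\,\mathrm{Lower}_{9,k}(X)$.*

Both are proved in Appendix A. Together with Theorem 1, applied with $10\alpha$ in place of $\alpha$, they give Corollary 3.

**An Example:** Let $q=1+1/k$ and $x_t=q^{t/2}e_t$, where the $e_t$ are orthonormal. Select the first $2k$ points. For $t>2k$ the cost is at most $2\sum_{s\le t}q^s\le2(k+1)q^t$. Lemma 4, applied to the last $2k$ points, gives $\mathcal L_k(X_t)\ge kq^{t-2k+1}\ge(k+1)q^t/e^2$. Hence $\mathrm{Opt}_{15,k}(X)\le2k$.

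On the other hand, $d(x_t,X_{t-1})^2\ge q^t\ge\mathcal L_k(X_t)/(k+1)$. So accepting $x_t$ with probability $d(x_t,S)^2/R_t$, for any threshold $R_t=O(\mathcal L_k(X_t)/k)$, takes $\Omega(n)$ centers in expectation.

## 3. Algorithm Description

The algorithm uses one subroutine, whose guarantee is proved in Appendix B.

**Proposition 7** *There is an absolute constant $\gamma\ge1$ with the following property. Let $m\ge0$, let $F$ be a finite set (nonempty if $m=0$), and let $0<\eta<1/2$. There is a procedure $\mathrm{Estimator}(m,F)$ that reads a stream $Y$ of unknown length and outputs numbers $V_t$ such that, with probability at least $1-\eta$,*
$$\mathcal L_m(Y_t\mid F)\le V_t\le\gamma\,\mathcal L_m(Y_t\mid F)\quad\text{for all }t.$$
*It stores $O(1+m\log(t/\eta))$ points and numbers besides $F$. If it may store $Y$, it can be made deterministic and always correct.*

The algorithm has an integer parameter $\lambda\ge\max\{4^9,4\gamma\}$, which will be $\Theta(\beta/\alpha)$. Set
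$$h=\min\{\lambda,\lceil\log2k\rceil\},\qquad\rho=\max\{2,\lceil k^{1/h}\rceil\},\qquad\theta=\lambda^{1/9}\ge4.$$

```
Algorithm 1: CompetitiveCluster(X)
 1  select the first k distinct points
 2  for each x_t, starting with the (k+1)st distinct point:
 3      update the budget B_t and the label of t
 4      if the label has changed:  g ← 0
 5      if B_t ≠ B_{t-1}:
 6          m ← g;  f ← λB_t/m;  start an opening phase
 7      feed x_t to the estimator of the current phase
 8      while m < k and that estimator's output exceeds 4γB_t:
 9          g ← min{k, max{1, 2m}}
10          m ← min{k, max{1, ρm}};  f ← λB_t/(hm)
11          start a recovery phase and feed x_t to its estimator
12      if m > 0:  apply the selection rule to x_t with price f
13  return S
```

**Algorithm Variables.** One copy of $\mathrm{Estimator}(k,\emptyset)$ reads all of $X$. The *budget* $B_t$ is zero before the main loop. Afterwards it is $\alpha$ times the least power of two that is at least every output of this copy so far. It is nondecreasing, and when the estimator is correct,
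$$\alpha\mathcal L_k(X_t)\le B_t\le2\gamma\alpha\mathcal L_k(X_t).\tag{1}$$
An *epoch* is a maximal interval of the main loop on which $B_t$ is constant.

Let $N_t$ be the least of $\lambda,\lambda^2,\lambda^4,\dots$ that is at least $t$. The *label* of $t$ is $(N_t,\lfloor\log B_t/\log N_t\rfloor)$. The times with a given label form an interval, which we call a *block*.

The variable $m$ is the current *guess*, $f$ is the *price* (unused if $m=0$), and $g$ is the guess saved for the next epoch.

**Phases.** To start a phase, record the current set $S$ as $F$ and replace the previous phase's estimator by a fresh $\mathrm{Estimator}(m,F)$. The *points of a phase* are those that reach line 12 during it. Each pass through lines 9–11 *rejects* the current guess. Since $\rho^h\ge k$, an epoch consists of one opening phase and at most $h+1$ recovery phases.

**Selection Rules.** Let $x$ be the current point and $D=d(x,S)$.

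- The *random rule* selects $x$ with probability $\min\{1,D^2/f\}$.
- For the *deterministic rule*, let $n_x(r)$ count the points of the phase so far, including $x$, within distance $r$ of $x$. It selects $x$ if either of two tests succeeds:
$$\text{(wide)}\quad D^2\,n_x(D/8)\ge f,\qquad\qquad\text{(narrow)}\quad D^2\,n_x\big(D/(2\theta)\big)\ge f/(4\theta).$$

Both rules select $x$ whenever $D^2\ge f$. The deterministic version of the algorithm uses the deterministic rule and deterministic estimators.

## 4. Proof of Theorem 1

Give the global estimator failure probability $1/200$, and the $i$th phase estimator failure probability $1/(400i^2)$. Only two estimators are alive at a time, $i\le(h+2)n$, and $F$ is a prefix of the list $S$. This proves the memory bound.

We analyze the *ideal run*, in which any estimator output outside its promised range is replaced by the true value. It equals the actual run with probability at least 0.99.

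Fix the random bits of all estimators. The budgets are then fixed. A phase's estimator sees only $F$ and the stream, so **the points of a phase are determined when it starts**. They do not depend on the selections made during it.

Fix a set $C$ attaining $\mathrm{Cover}_{\alpha,k}(X)$. By (1), $\mathcal L(X_t,C)\le B_t$ for all $t$. In particular, $C$ contains every point selected in line 1. We may assume the main loop is reached, so $n>k$. Put
$$\ell=\log(n\lambda)/\log\lambda.$$

### 4.1. Proving a Bound on $m$

Assign each stream point to a nearest center of $C$. Let $t_z$ be the first time a point is assigned to $z\in C$, and let $B^z=B_{t_z}$. This time exists because $C$ is minimal.

**Lemma 8** *For all $t\ge t_z$, $d(z,S_t)^2\le4\lambda B^z$.*

**Proof** We claim that $d(x_s,S_s)^2\le\lambda B_s$ for every $s$. Before the main loop, the distance is zero. If $m=0$, line 8 gives $d(x_s,F)^2\le4\gamma B_s\le\lambda B_s$. If $m>0$, then $x_s$ is selected or $D^2<f\le\lambda B_s$.

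Take $s=t_z$. Since $d(z,x_s)^2\le B_s$, the triangle inequality finishes the proof. ∎

So once the budget is far above $B^z$, the algorithm already owns a good substitute for $z$. A rejection must be caused by newer centers.

**Lemma 9** *If the guess $m$ is rejected at time $t$, then more than $m$ centers $z\in C$ satisfy $B_t/(4\lambda t)<B^z\le B_t$.*

**Proof** Let $T$ be the set of these centers, and let $Y\subseteq X_t$ be the points read by the phase's estimator.

Suppose $y\in Y$ is assigned to $z\notin T$. Then $B^z\le B_t/(4\lambda t)$. So $t_z$ precedes the current epoch, and $S_{t_z}\subseteq F$. Lemma 8 gives $d(z,F)^2\le B_t/t$. Therefore
$$\mathcal L(Y,F\cup T)\le\sum_{y\in Y}\left(2d(y,C)^2+2B_t/t\right)\le4B_t.$$
If $|T|\le m$, the estimator outputs at most $4\gamma B_t$, and the guess is not rejected. ∎

**Proposition 10** *In every ideal run, the guesses of all opening phases sum to $O(|C|\log(n\lambda))$, and the guesses of all recovery phases sum to $O(\rho|C|\log2\ell)$.*

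**Proof** For the block $b$ with label $(N,j)$, let
$$C_b=\{z\in C:N^{j-3}\le B^z<N^{j+1}\}.$$
In this block $4\lambda t\le N^3$, so by Lemma 9 every guess rejected in it is less than $|C_b|$. For a fixed $N$, each center belongs to at most four of the sets $C_b$. The values of $N$ are obtained by repeated squaring and are at most $\max\{\lambda,n^2\}$. Hence there are $O(\log2\ell)$ of them, and their logarithms sum to $O(\log(n\lambda))$.

*Opening phases.* The variable $g$ is reset at the start of block $b$ and then changes only in line 9. So $g\le2|C_b|$ throughout the block. At most $1+\log N$ epochs start in it. The total is therefore at most $\sum_N8|C|(1+\log N)$.

*Recovery phases.* Whenever line 8 is reached we have $m\ge g$, because $\rho\ge2$. So if $m'$ and $m''$ are consecutive rejected guesses in one block, then $m''\ge\min\{k,\max\{1,2m'\}\}$. As $m''<k$, this means $m''\ge\max\{1,2m'\}$. It follows that the values $\max\{1,m'\}$ over the rejections in block $b$ sum to at most $2|C_b|$.

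Rejecting $m'$ starts a phase with guess at most $\rho\max\{1,m'\}$. The total is therefore at most $\sum_N8\rho|C|$. ∎

### 4.2. Bounding the Approximation Factor

**Lemma 11** *Condition on the history at the start of a phase with $m>0$. Let $Y$ be its points up to a fixed time, and let $S$ be the selection after they are processed. Under either rule,*
$$\mathbb E\,\mathcal L(Y,S)\le1200\,\big(\mathcal L_m(Y\mid F)+fm\big).$$

**Proof** Take any $T$ with $|T|\le m$ and assign $Y$ to nearest points of $F\cup T$. Points assigned to $F$ cost no more under $S$.

Suppose $z\in T$ receives the set $Y_z$, of size $s>0$ and cost $sa^2$. Let $G$ be the points of $Y_z$ within $\sqrt2a$ of $z$. Then $|G|\ge s/2$ by Markov's inequality.

*Random rule.* Let $r>2\sqrt2a$. If $d(z,S)>r$, then each point of $G$ was rejected while having $D>r/2$. This has probability at most $\exp(-sr^2/(8f))$. Integrating over $r^2$ gives $\mathbb E\,d(z,S)^2\le8a^2+8f/s$.

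*Deterministic rule.* Let $x$ be the last point of $G$, and let $D$ be its distance to the selection on arrival. If $x$ is selected or $D\le16\sqrt2a$, then $d(z,S)^2\le578a^2$. Otherwise $G$ lies within $D/8$ of $x$ and the wide test failed. Then $D^2<2f/s$, so $d(z,S)^2\le4a^2+4f/s$.

Finally, $\mathcal L(Y_z,S)\le2sa^2+2s\,d(z,S)^2$, which has expectation at most $1200(sa^2+f)$ under either rule. Sum over $z$ and take the infimum over $T$. ∎

**Proposition 12** *There is an absolute constant $c_1$ such that, in the ideal run, $\mathbb E\,\mathcal L(X_t,S_t)\le c_1\lambda\alpha\mathcal L_k(X_t)$ for every $t$.*

**Proof** Consider an epoch with budget $B$, truncated at time $t$. The points $Y$ of each of its phases satisfy $\mathcal L_m(Y\mid F)\le4\gamma B$. This follows from line 8 if $m<k$, and from (1) if $m=k$. For $m=0$ it bounds their cost directly.

There are at most $h+2\le3\lambda$ phases. The values $fm$ of those with $m>0$ sum to at most $\lambda B+(h+1)\lambda B/h\le3\lambda B$. By Lemma 11, and because later selections only lower the cost, the points of the epoch have expected cost $O(\lambda B)$.

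The budgets of the epochs up to time $t$ sum to at most $2B_t$. Now apply (1). ∎

### 4.3. Bounding the Center Complexity

Let $\delta_t=\sqrt{B_t/n}$. A point $x_t$ selected in the main loop *helps $z\in C$ by a factor $r$* if
$$t\ge t_z,\qquad d(z,S_{t-1})\ge\delta_t/2,\qquad d(z,x_t)\le d(z,S_{t-1})/r.$$
Call the selection *useful* if it helps some center by a factor $\theta-1$, or helps at least $\theta$ centers by a factor 3. Otherwise call it *wasted*. With $D=d(x_t,S_{t-1})$, the triangle inequality at the center assigned to $x_t$ gives
$$D>\delta_t\ \text{ and }\ d(x_t,C)\le D/\theta\quad\Longrightarrow\quad\text{selecting }x_t\text{ is useful}.\tag{2}$$

**Lemma 13** *There are $O(\ell|C|)$ useful selections.*

**Proof** Fix $z$ and $r\ge3$. From time $t_z$ on, $d(z,S)^2\le4\lambda B^z$ by Lemma 8. If $B^z=0$, then $z$ is never helped. Otherwise each help requires $d(z,S)^2\ge B^z/(4n)$ and divides $d(z,S)$ by at least $r$. So $z$ is helped by a factor $r$ at most $2+\log_r(4\sqrt{\lambda n})$ times.

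The number of useful selections is therefore at most
$$O\!\left(1+\frac{\log(n\lambda)}{\log(\theta-1)}+\frac{\log(n\lambda)}{\theta}\right)|C|=O(\ell|C|).\qquad∎$$

**Lemma 14** *Condition on the history at the start of a phase with $m>0$, budget $B$ and price $f$. Under either rule, the expected number of wasted selections in it is at most $1024\,\theta^3B/f$.*

**Proof** Let $Y$ be the points of the phase and $\delta=\sqrt{B/n}$. Then $\mathcal L(Y,C)\le B$ and $|Y|\delta^2\le B$.

*Random rule.* By (2), a wasted selection $x$ has $D^2\le\theta^2d(x,C)^2+\delta^2$. Dividing by $f$ and summing over $Y$ gives at most $2\theta^2B/f$.

*Deterministic rule.* Let $x$ be wasted, and let $D>0$ be its distance to the selection on arrival. A *witness* of $x$ is a point $y\in Y$, arriving no later than $x$, with
$$d(y,x)\le D/8\qquad\text{and}\qquad D\le\max\{8\theta\,d(y,C),\,\delta\}.$$

**Claim 1:** $x$ has at least $f/(4\theta D^2)$ witnesses.

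If $D\le\delta$, every point counted by the successful test is a witness. So let $D>\delta$. By (2), $d(x,C)>D/\theta$. If the narrow test succeeds, each point it counts has $d(y,C)>D/(2\theta)$ and is a witness.

Now suppose that only the wide test succeeds. The non-witnesses it counts have $d(y,C)<D/(8\theta)$. Group them by their assigned center. Each such center is within $D/4$ of $x$, and hence at least $3D/4$ from the earlier selections. So $x$ helps it by a factor 3. Since $x$ is wasted, there are fewer than $\theta$ groups.

Let $y$ be the last point of a group. Its distance to the selection on arrival was some $D_y\ge7D/8$. The group has diameter less than $D/(4\theta)\le D_y/(2\theta)$, so the narrow test at $y$ counted all of it. That test failed. If $y$ is $x$, this is our assumption. Otherwise, success would have placed an earlier selection within $D/8$ of $x$.

The group therefore has fewer than $f/(4\theta D_y^2)<f/(2\theta D^2)$ points. The wide test counted at least $f/D^2$ points, and at most $f/(2D^2)$ of them are non-witnesses. This proves the claim.

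**Claim 2:** For each $y$, the values $D^2$ of the selections it witnesses sum to at most $128\theta^2d(y,C)^2+2\delta^2$.

If $y$ witnesses $x$ and later $x'$, then $D'\le d(x',x)\le(D+D')/8$, so $D'\le D/7$. The sum is thus at most twice its first term, which proves the claim.

By the two claims, the number $w$ of wasted selections satisfies $wf/(4\theta)\le(128\theta^2+2)B\le256\theta^2B$. ∎

**Putting it all together:**

**Proposition 15** *In the ideal run, $\mathbb E|S|=O(k^{2/\lambda}+\ell)\,|C|$.*

**Proof** Line 1 and the useful selections contribute $O(\ell|C|)$.

Let $\omega=h\lambda^{-2/3}$, and recall that $\theta^3=\lambda^{1/3}$. By Lemma 14, an opening phase wastes $O(\lambda^{-2/3}m)$ selections in conditional expectation, and a recovery phase wastes $O(\omega m)$. By Proposition 10, the expected total waste is
$$O\!\left(\lambda^{-2/3}\log(n\lambda)+\rho\,\omega\log2\ell\right)|C|\ \le\ O\!\left(\ell+\rho^2+\omega^2\log^2 2\ell\right)|C|.$$

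If $h=\lambda$ then $\rho\le2k^{1/\lambda}$, and otherwise $\rho=2$. So $\rho^2=O(k^{2/\lambda})$.

It remains to check that $\omega^2\log^22\ell=O(\ell)$. This is clear if $\omega\le1$. Otherwise $\lambda<h^{3/2}$. Since $h\le\log4k\le\log(n\lambda)$, we get $\ell\ge h/(1.5\log h)$. Since $h\le\lambda$, we get $\omega^2\le h^{2/3}=O(\ell^{3/4})$, which suffices. ∎

Set $\lambda=\lfloor\beta/(25c_1\alpha)\rfloor$, which is admissible when $c$ is large enough. Apply Markov's inequality with factor 25 to Propositions 12 and 15. In the ideal run, each of parts 1 and 2 of Theorem 1 fails with probability at most 0.04. Passing to the actual run adds at most 0.01. In the deterministic version the two runs coincide and all the bounds hold with certainty. This proves Theorem 1.

## 5. Proof of Theorem 2

We prove each term separately. The ratio is always at least 1, as a stream of $k$ distinct points shows.

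Both constructions place points near a set of *sites* on the line. The number of points and their offsets from the sites are bounded in advance. We can therefore fix the sites so far apart that serving a point from another site's neighborhood costs more than every other quantity considered below.

### 5.1. The Polynomial Term

The adversary shows batches of rapidly increasing size and equal total cost. Hindsight skips the last and largest batch. An online algorithm does not know which batch is last, and it cannot afford to skip many.

**Proposition 16** *Let $\beta\ge\alpha\ge24$, $h=\lceil320\beta/\alpha\rceil$ and $\rho=\lfloor(k/4)^{1/h}\rfloor$, and suppose $\rho\ge4$. Every $\beta$-approximation algorithm has center complexity at least $\frac{\rho}{12}\mathrm{Opt}_{\alpha,k}(X)$ on some stream $X$ of $O(k^2\log(\alpha k))$ real numbers.*

**Proof** Use $s=\lceil k/2\rceil$ sites $z_1,\dots,z_s$. A *wave* of width $\sigma$ consists of the $2s$ points $z_j\pm\sigma$. The stream starts with the sites and a wave of width 1. Each later wave is $\sqrt2$ times wider than the previous one.

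At any later time, let $\sigma$ be the width of the last completed wave and let $U=s\sigma^2$. Lemma 4, applied to that wave and the sites, gives
$$\mathcal L_k\ge(3s-k)\sigma^2/2\ge U/2.\tag{3}$$
With the sites as centers, the completed waves cost at most $4U$, or at most $8U$ together with the next wave.

The rest of the stream has $3s$ *rounds*. A round first streams waves until the batches of all earlier rounds have total cost at most $\sigma^2$ with respect to the sites. It then streams batches $1,\dots,i^*$, for an index $i^*\le h$ chosen below. *Batch $i$* consists of the $\rho^i$ points
$$z_j+\tau_i\quad(1\le j\le\rho^i),\qquad\text{where }\rho^i\tau_i^2=\alpha U/8.$$
Since $\rho^i\le k/4$, we have $\tau_i\ge2\sigma$. Also $\tau_i\ge2\tau_{i+1}$. A round needs $O(\log(\alpha k))$ waves because $h\le\log k$. This gives the stated length.

*Choosing $i^*$.* Suppose the earlier rounds are fixed, and imagine that this round streams all $h$ batches. The sites and these batches contain at most $s+k/3\le k$ points. Using them as centers shows $\mathcal L_k\le5U$.

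A point of batch $i$ is at least $\tau_i/2$ from every other point so far. So if a fraction $u_i$ of batch $i$ is rejected, the algorithm pays at least $\sum_iu_i\,\alpha U/32$. With probability at least 0.95, then,
$$\sum_iu_i\le160\beta/\alpha\le h/2.$$
Hence some index $i^*$ has $\mathbb E[1-u_{i^*}]\ge0.475$. End the round after batch $i^*$. This does not change the distribution of the decisions made up to that point. The choice does not depend on the algorithm's coin flips.

*The algorithm.* Let $Z\ge3s\rho$ be the total size of the last batches of all rounds. In expectation, the algorithm selects at least $0.475Z$ of these $Z$ points. So it selects more than $Z/4$ of them with probability at least 0.3.

*Hindsight.* Select the sites, the first wave, and all batches except the last one of each round. After the first wave, the cost at any time has three parts:

- at most $8U$ from the waves;
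- at most $\alpha U/8$ from the most recent skipped batch;
- at most $U$ from the earlier skipped batches.

Their sum is at most $\alpha U/2$ because $\alpha\ge24$. By (3) the selection is feasible, so
$$\mathrm{Opt}_{\alpha,k}(X)\le3s+Z/(\rho-1)\le3Z/\rho.\qquad∎$$

### 5.2. The Logarithmic Term

The data now converges to a hidden point. We show all candidates for it at the start, so that hindsight can select the right one.

**Proposition 17** *Let $\beta\ge\alpha\ge24$, $q=\lceil4\sqrt\beta\rceil$ and $h\ge1$. Every $\beta$-approximation algorithm has center complexity at least $\frac h{200}\mathrm{Opt}_{\alpha,k}(X)$ on some stream $X$ of at most $3k(4q^2)^h$ real numbers.*

**Proof** Use $k$ sites, and describe points by their offsets. Each site has $2^h$ *leaves* $\sum_{j\le h}\pm q^{-j}$. For each site choose independent uniform signs $b_1,\dots,b_h$, and let $p_e=\sum_{j\le e}b_jq^{-j}$. Thus $p_0$ is the site and $p_h$ is a leaf. Since $q\ge20$,
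$$0.8\,q^{-2(i+1)}\le(p_i-p_j)^2\le1.2\,q^{-2(i+1)}\qquad(0\le i<j\le h).\tag{4}$$

First stream the sites. Then stream all leaves in a fixed order, in pairs $y,-y$. Then, for $e=1,\dots,h$, stream *level $e$*, which consists of $2^{h+e}q^{2e}$ copies of $p_e$ at each site. Put $u=2^h/q^2$.

*Hindsight.* Select each site and its leaf $p_h$. Once the sites have arrived, $\mathcal L_k$ is the sum of the 1-means costs at the sites. So it suffices to consider one site.

While leaves arrive, the offsets sum to zero or to a single leaf. The optimal cost is then at least half of $\sum y^2$, which is the cost of the center $p_0$.

During level $e$, the cost is at most $1.2u(1+2+\dots+2^e)\le2.4\cdot2^eu$ by (4). The optimal cost is at least $2^eu/8$. For $e\le2$, this holds because the leaves alone cost at least $0.8u$. For $e\ge3$, pair each copy of $p_{e-2}$ with a different copy of $p_{e-1}$, and note that each pair costs at least $q^{-2(e-1)}/2$. The ratio is below 24, so $\mathrm{Opt}_{\alpha,k}(X)\le2k$.

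*The algorithm.* At the end of level $e$, using the points $p_e$ as centers gives
$$\mathcal L_k\le k(7.2u+1.2\cdot2^eu)\le5\cdot2^euk.$$
Call a pair (site, $e$) *served* if the algorithm selects a point of level $e$ at that site, or had selected one of its leaves whose first $e$ signs are $b_1,\dots,b_e$.

Every other leaf is at least $q^{-e}$ from $p_e$. Together with (4), this shows that an unserved site costs at least $0.8\cdot2^{h+e}\ge12\beta\,2^eu$ at the end of level $e$. So for each $e$, with probability at least 0.95, at least half the sites are served. The number $Z\le hk$ of served pairs has mean at least $0.475hk$. Hence $\Pr[Z>hk/4]\ge0.3$.

Let $W$ count the pairs served by leaves, so that $Z\le|S|+W$. Leaves are selected before the signs affect the stream. Given that $a$ leaves were selected, $W$ therefore has expectation at most $a\sum_e2^{-e}\le a$.

Suppose the center complexity were at most $hk/100$ for every choice of signs. Then $\Pr[|S|>hk/100]\le0.05$. By Markov's inequality, $\Pr[a\le hk/100\text{ and }W>hk/10]\le0.1$. So $Z\le0.11hk$ with probability at least 0.85, a contradiction. ∎

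In Proposition 16, $1/h\ge\alpha/(321\beta)$, and if $\rho<4$ then $k^{1/h}=O(1)$. In Proposition 17, take $h=\lfloor\log(n/3k)/\log(4q^2)\rfloor$. For $n\ge9k^2$, this satisfies $h+1=\Omega(\log n/\log\beta)$. The largest of these two ratios and 1 is at least a third of their sum, which proves Theorem 2.

## References

P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *FOCS*, 2009.

A. Bhaskara and A. K. Ruwanpathirana. Robust algorithms for online $k$-means clustering. *ALT*, 2020.

R. Bhattacharjee and J. Imola. No-substitution $k$-means clustering with optimal center complexity and low memory. Preprint, 2021.

R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta. Online $k$-means clustering on arbitrary data streams. *ALT*, 2023. arXiv:2102.09101.

R. Bhattacharjee and M. Moshkovitz. No-substitution $k$-means clustering with adversarial order. arXiv:2012.14512, 2020.

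V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming $k$-means on well-clusterable data. *SODA*, 2011.

N. Buchbinder, R. Levin, and Y. Yang. Competitively consistent clustering. *ICML*, 2025. arXiv:2508.10800.

M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. *STOC*, 2003.

E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669, 2026.

R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66(4), 2003.

D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1), 2008.

A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

T. Hess, M. Moshkovitz, and S. Sabato. A constant approximation algorithm for sequential random-order no-substitution $k$-median clustering. arXiv:2102.04050, 2021.

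T. Hess and S. Sabato. Sequential no-substitution $k$-median-clustering. *AISTATS*, 2020.

E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online $k$-means clustering. *ALENEX*, 2016.

J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 44(5), 1992.

R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

A. Meyerson. Online facility location. *FOCS*, 2001.

M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. arXiv:1908.06818, 2019.

## Appendix A. Comparing the benchmarks

**Proof of Proposition 5** We use the filtering idea of Lin and Vitter (1992). Let $G$ be the event $|S|\le s$. For $x\in X$, let $r(x)$ be the least $r$ with $\Pr[G\text{ and }d(x,S)\le r]\ge1/2$.

Fix $t$. With probability at least 0.9, both $G$ and $\mathcal L(X_t,S)\le\alpha\mathcal L_k(X_t)$ hold. For each $x$, both hold together with $d(x,S)\ge r(x)$ with probability at least 0.4. Taking the expectation of $\mathcal L(X_t,S)$ on the event that both hold gives
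$$0.4\sum_{x\in X_t}r(x)^2\le\alpha\mathcal L_k(X_t).$$

Scan $X$ in increasing order of $r$. Put $x$ in $C$ if its closed ball of radius $r(x)$ is disjoint from the balls of the points already in $C$. Then $d(x,C)\le2r(x)$ for every $x$, so $\mathcal L(X_t,C)\le10\alpha\mathcal L_k(X_t)$ for all $t$. The balls around $C$ are disjoint, so $|C|/2\le\mathbb E[\mathbf 1_G|S|]\le s$. ∎

**Proof of Proposition 6** Let $\Lambda=\mathrm{Lower}_{9,k}(X)$, and call a sequence *valid* if it satisfies the condition in that definition. Any sequence of at most $k$ distinct points is valid. So we may assume that $X$ has more than $k$ distinct points, and then $\Lambda\ge k$.

Let $Q=4n^2$. For $b\in\mathbb Z$, let $\Pi_b$ partition $X$ into the connected components of the graph that joins points at distance at most $Q^b$. Its cells have diameter at most $nQ^b$ and are more than $Q^b$ apart. This gives the following rule.

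> (∗) If a valid sequence meets at most $k-1$ cells of $\Pi_j$, then it stays valid on appending a point from a cell of $\Pi_{j+1}$ that it does not meet.

Let $U_b$ be the longest prefix of $X$ with $\mathcal L_k(U_b)<Q^{2b+2}$, and call $U_b\setminus U_{b-1}$ *stage $b$*. Each optimal cluster of a prefix of $U_b$ lies within one cell of $\Pi_{b+2}$. In particular, $U_b$ meets at most $k$ such cells.

*Two lower bounds on $\Lambda$.* A point of stage $b$ is a *founder* if it is the earliest point of its cell in $\Pi_{b+3}$. Let $\nu_b$ be the number of founders in stage $b$. By (∗), the founders in stream order form a valid sequence, so $\sum_b\nu_b\le\Lambda$.

Let $R$ consist of the founders and the first $k$ distinct points, so $|R|\le2\Lambda$. Since the partitions are nested, $R$ contains the earliest point of every cell of $\Pi_{b+3}$ that $U_b$ meets.

Let $a_b\le k$ be the number of these cells. Exactly $a_b-\nu_b$ of them meet $U_{b-1}$, so $a_b-\nu_b\le a_{b-1}$. Hence
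$$\sum_b|a_b-a_{b-1}|\le k+2\sum_b\nu_b\le3\Lambda.\tag{5}$$

Let $s_b=k-a_{b-5}$, and let $q_b$ count the cells of $\Pi_{b-1}$ that meet $U_b$ but not $U_{b-5}$. Go through the values of $b$ in one residue class modulo 5 in increasing order. For each, append $\min\{q_b,s_b\}$ points of $U_b$ from distinct such cells. The points appended for smaller $b$ lie in $U_{b-5}$, so they meet at most $a_{b-5}$ cells of $\Pi_{b-2}$. By (∗) the sequence is valid. Therefore
$$\sum_b\min\{q_b,s_b\}\le5\Lambda.\tag{6}$$

*Building $C$.* Start with $C=R$ and consider each nonempty stage $b$.

If $q_b\le s_b$, add a point from each of the $q_b$ cells. Now $C$ meets every cell of $\Pi_{b-1}$ that $U_b$ meets. So for $t$ in stage $b$,
$$\mathcal L(X_t,C)\le n^3Q^{2b-2}\le Q^{2b}\le\mathcal L_k(X_t).$$
By (6), this case adds $O(\Lambda)$ points in total.

If $q_b>s_b$, split the stage into $O(\log n)$ intervals on each of which $\mathcal L_k(X_t)$ grows by at most a factor 2. Take an optimal clustering at the last time $t$ of each interval. It occupies at least $a_b-\nu_b$ cells of $\Pi_{b+3}$. So the number of clusters that share a cell with another cluster is at most
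$$2(k-a_b+\nu_b)=2(s_b+a_{b-5}-a_b+\nu_b).$$
Add their means to $C$. By (5) and (6), this adds $O(\Lambda\log n)$ points in total.

Every remaining cluster has the form $X_t\cap P$ with $P\in\Pi_{b+3}$, and its earliest point is in $R$. Over all stages, such clusters with the same earliest point are nested. For each point of $R$ and each $j$, take the smallest of them whose size is in $[2^j,2^{j+1})$, and add its mean. This adds $O(\Lambda\log n)$ points.

Each remaining cluster $Z$, with mean $\mu$, now contains a set $Z'$ with $|Z|\le2|Z'|$ whose mean $\mu'$ is in $C$. By Lemma 4,
$$\mathcal L(Z,\{\mu'\})\le\mathcal L(Z,\{\mu\})+2|Z'|\,d(\mu,\mu')^2\le3\mathcal L(Z,\{\mu\}).$$
So $C$ is a 3-approximation at the end of each interval and a 6-approximation throughout it. ∎

## Appendix B. Proving Proposition 7

For $m=0$ a running sum suffices, so let $m\ge1$.

**Offline estimates.** Local search gives a deterministic polynomial-time constant-factor approximation for weighted $k$-means in any finite metric (Gupta and Tangwongsan, 2008). To approximate $\mathcal L_m(Y\mid F)$, first restrict the new centers to $Y$, which loses at most a factor 4.

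If $F\ne\emptyset$, contract it to a single point $*$ by setting $d'(x,*)=d(x,F)$ and $d'(x,y)=\min\{d(x,y),\,d(x,F)+d(y,F)\}$. Give $*$ so much weight that any constant-factor solution includes it, and solve for $m+1$ centers. This proves the deterministic statement.

**A summary for at most $N$ points.** We follow Charikar et al. (2003) and Braverman et al. (2011). We keep a moved copy $\tilde Y$ of the stream, stored as weighted locations, and an upper bound $W$ on its total squared displacement. Points located in $F$ are discarded, since they cost nothing. By Minkowski's inequality, for every $T$,
$$\left|\sqrt{\mathcal L(Y,F\cup T)}-\sqrt{\mathcal L(\tilde Y,F\cup T)}\right|\le\sqrt W.\tag{7}$$

Keep the stream exactly, with $W=0$, until it has $m+1$ distinct points outside $F$. Then set $\Gamma$ to a quarter of the least squared distance between two of them or from one of them to $F$. This ensures $0<\Gamma\le\mathcal L_m(Y\mid F)$. Let $\kappa=m\log(N/\eta)$, and let $a$ be a large absolute constant.

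A *round* applies the random rule with price $f=\Gamma/\kappa$ to a scratch set initialized to $F$. It reads the current $\tilde Y$ one unit of weight at a time, and then continues with the stream. Each rejected point is moved to its nearest scratch point.

The round aborts just before a step that would make its selections exceed $a\kappa$ or its total squared movement exceed $a\Gamma$. We then multiply $\Gamma$ by $4a$ and start a new round.

Rereading $\tilde Y$ creates no new locations, so $O(\kappa)$ locations are stored. Summing the square roots of the movements over the rounds shows that we may take $W=4a\Gamma$. In particular, the displacement *before* a round with value $\Gamma$ is at most $\Gamma$.

**Claim:** With probability at least $1-\eta$, $W=O(\mathcal L_m(Y_t\mid F))$ at all times $t$.

Fix $t$ with $\mathcal L_m(Y_t\mid F)>0$. Consider the first round with $\Gamma\ge\mathcal L_m(Y_t\mid F)$, if it starts by time $t$. Imagine running it through time $t$ without aborting. By (7), some $T$ with $|T|\le m$ makes its input cost at most $5\Gamma$ under $F\cup T$.

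Call a step on a point $y$ *near* if $D\ge4d(y,F\cup T)$ and $D^2\ge\Gamma/N$. The nearest center $z$ to $y$ is then in $T$. The first near selection for $z$ brings the scratch set within $\sqrt{5\Gamma}$ of $z$. Each later one divides that distance by at least 3 and requires it to be at least $\frac34\sqrt{\Gamma/N}$. So there are $O(m\log N)$ near selections.

Let $p_i$ be the conditional selection probability at step $i$, and let $I_i$ indicate selection. Over the steps that are not near, $\sum p_i\le(16\cdot5\Gamma+\Gamma)/f=81\kappa$. The processes
$$\exp\Big(\sum_{i\text{ not near}}(I_i-2p_i)\Big)\qquad\text{and}\qquad\exp\Big(\sum_i(p_i/2-I_i)\Big)$$
are supermartingales. So with probability at least $1-\eta/N$, both exponents are at most $\ln(2N/\eta)$ at time $t$.

In that case there are $O(\kappa)$ selections, and the movement is at most $f\sum_ip_i=O(\Gamma)$. These constants do not depend on $a$. For large $a$, the round therefore survives through time $t$, and $\Gamma\le4a\,\mathcal L_m(Y_t\mid F)$. A union bound over $t$ proves the claim.

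**Unknown length.** Cut the stream into pieces of lengths $\lceil1/\eta\rceil^{2^i}$ for $i\ge0$. Summarize piece $i$ with failure probability $\eta/2^{i+1}$, and keep all the summaries. Their total size is $O(m\log(t/\eta))$.

The values $\mathcal L_m(\cdot\mid F)$ of the pieces sum to at most $\mathcal L_m(Y_t\mid F)$. So with probability at least $1-\eta$, the total displacement bound satisfies $W=O(\mathcal L_m(Y_t\mid F))$ for all $t$. Let $A$ be the cost of the offline solution on the union of the summaries, and output $V_t=(\sqrt A+\sqrt W)^2$. Both required inequalities follow from (7). ∎
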